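\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\pb}{\mathrm{P}}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\data}{Z_1,\dots,Z_n}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{condition}{Condition}

\title{The Isotonized Posterior Is Asymptotically Centred at the Truth\\ for Deconvolutions with Noise of Shape Between $3/2$ and $2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the one-sided deconvolution model $Z=X+Y$, the Isotonic Inverse Posterior of Gili and Jongbloed is obtained by inverting and isotonizing draws from a Dirichlet posterior. For noise densities with a jump at zero, they showed that its distance from the truth is random and comparable to its width, so that credible intervals can be recalibrated. We ask whether this holds whenever the procedure is defined, and find that it does not. We consider noise densities behaving like $y^{\beta-1}$ at zero with $3/2<\beta<2$, including Gamma and Weibull densities of shape $\beta$, and a point $x$ near which the signal's distribution function $F_0$ has a positive continuous derivative. The isotonic inverse estimator is then asymptotically normal on the scale $\delta_n=n^{-(2-\beta)/2}(\log n)^{-(\beta-1)/2}$. The posterior is asymptotically normal on the same scale, but it is centred at the true value $F_0(x)$ and not at the estimator. Equal-tailed credible intervals of every fixed level therefore have coverage tending to one. If the derivative is Lipschitz near $x$, the posterior median converges faster, by a power of $n$, than both the estimator and the posterior itself. If moreover $\beta\ge20/11$ and the density of $Z$ has nonzero slope at $x$, its error is asymptotic to an explicit nonzero multiple of $\delta_n^2\log n$.
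\end{abstract}

\section{Introduction}

Incubation periods, reporting delays and repair times are often modelled by Gamma or Weibull laws with shape parameter larger than one. Such densities vanish at the origin. When a delay of this kind is added to an event time, recovering the distribution of the event time is harder than for an exponential delay, whose density starts with a jump. This paper shows that for a range of these shapes, isotonic Bayesian deconvolution behaves in an unexpected way.

Let $Z_i=X_i+Y_i$, $i=1,\dots,n$, with all summands independent and nonnegative. The $X_i$ have an unknown distribution function $F_0$ and the $Y_i$ a known density $k$. The observations have density $g_0=k*dF_0$ and distribution function $G_0$. Fix $0<T<\infty$. A \emph{resolvent} of $k$ is a function $p$, which we set to zero on $(-\infty,0]$, such that
\begin{equation}\label{eq:volterra}
(p*k)(t)=t,\qquad 0\le t\le T .
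\end{equation}
It inverts the model, because $\ex\,p(t-Z_1)=\int_0^tF_0(y)\,dy=:H_0(t)$. Put
\[
H_n(t)=\frac1n\sum_{i=1}^np(t-Z_i),\qquad H_G(t)=\int p(t-y)\,dG(y).
\]
The \emph{Isotonic Inverse Estimator} (IIE) $\hat F_n$ of van Es, Jongbloed and van Zuijlen \cite{EJZ} is the right derivative of the greatest convex minorant of $H_n$ on $[0,T]$. Gili and Jongbloed \cite{GJ} give $G$ a $\mathrm{DP}(\alpha)$ prior, so that
\[
G\mid\data\sim\mathrm{DP}\Big(\alpha+\sum_{i=1}^n\delta_{Z_i}\Big),
\]
and define $\hat F_G$ from $H_G$ in the same way. The posterior law of $\hat F_G$ is their \emph{Isotonic Inverse Posterior} (IIP).

For bounded and sufficiently regular $p$, both objects converge at the cube root rate. Moreover, $\Pi(\hat F_G(x)\le F_0(x)\mid\data)$ converges in law to a nondegenerate variable, which has the Bayes--Chernoff distribution of \cite{CG}; see \cite{GJ}. The posterior thus misses the truth by a random amount comparable to its width. This is what allows a credibility level to be matched to any desired coverage, and it fits the agreement between the IIP and the IIE seen in the simulations of \cite{GJ}.

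The definitions, however, do not require $p$ to be bounded. Does the posterior always miss the truth by about its own width, or can its centre be far more accurate than a typical draw, and than the IIE? We answer this for kernels with $k(y)\sim k_0y^{\beta-1}$ at zero and $3/2<\beta<2$. Here $p(t)$ is of order $t^{1-\beta}$ at zero, so it is integrable but not square integrable. We leave both procedures unchanged. Under Conditions \ref{cond:k} and \ref{cond:F} below, we prove the following.
\begin{itemize}
\item[(i)] \textbf{Centring at the truth.} The IIE and the IIP have normal limits on a common scale $\delta_n$, with explicit variances. The limit of the posterior is not random, and it is centred at $F_0(x)$. Every equal-tailed credible interval of fixed level has coverage tending to one, so no fixed recalibration of the level is possible.
\item[(ii)] \textbf{A faster posterior median.} If $F_0'$ is Lipschitz near $x$, the error of the posterior median is smaller than $\delta_n$ by an explicit power of $n$. For $\beta\ge20/11$ and $g_0'(x)\neq0$ we find its exact asymptotics: up to a logarithm, it is the square of the posterior's width.
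\end{itemize}

The mechanism is as follows. The function $H_G$ has an upward pole after every observation, so its convex minorant is determined by rare deep troughs. Polynomially many nearly independent locations compete for the deepest trough. A deep trough needs both sparse data and small Dirichlet weights, and two posterior draws almost never find theirs at the same place. The posterior therefore averages over many locations, whereas the IIE relies on the few deepest troughs of $H_n$.

\subsubsection*{Motivation and connections with the literature}

The closest works are \cite{EJZ} and \cite{GJ}, whose limit theorems require a bounded resolvent. Anevski \cite{An} extends the theory of the IIE to dependent data and to other local behaviours of $F_0$, for decreasing kernels with bounded resolvent. Gaussian limits appear there under long range dependence, because the local noise becomes a random straight line. In Wicksell's problem, the isotonic estimator is asymptotically normal \cite{GrJ} and the isotonized posterior satisfies a Bernstein--von Mises theorem \cite{GJV}. In that problem it is the derivative of the function being convexified that is unbounded, and the posterior has the usual random centre.

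Chakraborty and Ghosal \cite{CG} introduced the recalibration of projection-posterior intervals, and found numerically that their limiting coverage slightly exceeds their credibility. The overcoverage found here is total. It also differs from the familiar failures of the bootstrap for the Grenander estimator \cite{SBW} and for means with infinite variance \cite{Ath}, where the resampling distribution remains random. Averaging over resamples is known to reduce the variance of unstable estimators \cite{BY}, and averaging isotonic estimators over a growing number of disjoint subsamples improves the pointwise rate \cite{BDS}. In our setting the rate improves without subsampling or a smoothing parameter.

The proofs draw on extreme value theory. Exponential tilting and local limit theorems were used for the light-tailed extremes of moving averages by Davis and Resnick \cite{DR}; see also \cite{KL}. Our normal limits are a continuous version of the logit formula for the winner among Gumbel variables \cite{McF}. The instability of an optimizer under partial resampling is known as chaos \cite{Cha}. We prove the required estimates directly, since we need them with polynomial accuracy and for two sets of weights at once.

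\section{Main results}\label{sec:main}

Throughout, $3/2<\beta<2$, and
\[
a=\beta-1\in(1/2,1),\qquad r=1/a\in(1,2).
\]
The base measure $\alpha$ is a finite measure on $[0,\infty)$ with bounded density.

\begin{condition}\label{cond:k}
For some $k_0>0$ and some bounded measurable function $l$,
\[
k(y)=k_0\Big(y^{a}+\int_0^y(y-u)^{a}\,l(u)\,du\Big),\qquad 0\le y\le T .
\]
\end{condition}

\begin{condition}\label{cond:F}
The point $x$ lies in $(0,T)$, and $F_0$ has a continuous, strictly positive derivative $f_0$ in a neighbourhood of $x$.
\end{condition}

With $a=0$, Condition \ref{cond:k} would be the assumption of Lemma 1 in \cite{EJZ}. It holds for Gamma and Weibull densities of shape $\beta$ (Section \ref{sec:ex}). By Lemma \ref{lem:resolvent} in Appendix \ref{app:volterra}, the resolvent exists and satisfies $p(t)\sim p_0t^{-a}$ as $t\downarrow0$, where
\[
p_0=\{k_0\Gamma(\beta)\Gamma(2-\beta)\}^{-1},
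\]
and $g_0$ is positive and continuously differentiable near $x$. The functions $H_n$ and $H_G$ are lower semicontinuous, bounded below, and almost surely finite at $0$ and $T$. Their convex minorants are therefore finite. Define
\begin{equation}\label{eq:const}
\delta_n=n^{-(2-\beta)/2}(\log n)^{-(\beta-1)/2},\quad
v^2=p_0f_0(x)\Big(\frac{2\Gamma(2-r)g_0(x)}{\beta}\Big)^{a},\quad
v_*^2=\Gamma(1+r)^av^2 .
\end{equation}
We write $\Phi$ for the standard normal distribution function, and start with the estimator.

\begin{theorem}\label{thm:IIE}
Under Conditions \ref{cond:k} and \ref{cond:F}, $\delta_n^{-1}(\hat F_n(x)-F_0(x))$ converges in distribution to $N(0,v^2)$.
\end{theorem}

In the corresponding result for the posterior, neither the centring nor the limit depends on the data.

\begin{theorem}\label{thm:IIP}
Under Conditions \ref{cond:k} and \ref{cond:F},
\[
\sup_{y\in\mathbb R}\Big|\Pi\big(\delta_n^{-1}(\hat F_G(x)-F_0(x))\le y\mid\data\big)-\Phi(y/v_*)\Big|\to0\quad\text{in probability.}
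\]
\end{theorem}

Let $q_n(u)=\inf\{b:\Pi(\hat F_G(x)\le b\mid\data)\ge u\}$. Theorem \ref{thm:IIP} already shows that the posterior median satisfies $q_n(1/2)-F_0(x)=o_\pb(\delta_n)$. To quantify this, put
\begin{equation}\label{eq:gamma}
\kappa=\Big(\frac{2^r}{1+r}\Big)^{1/(r-1)},\quad
\gamma_0=\frac\beta8\min\{2-r,\,2(\kappa-1)\},\quad
\mu=-\frac{\beta(\beta-1)}{2(2-\beta)}\,\frac{g_0'(x)\,v_*^2}{g_0(x)f_0(x)} .
\end{equation}
The inequality $\log\frac{1+r}2\le\frac{r-1}2$ gives $\kappa\ge2/\sqrt e>6/5$. In particular, $\gamma_0>0$.

\begin{theorem}\label{thm:median}
Assume Conditions \ref{cond:k} and \ref{cond:F}, let $f_0$ be Lipschitz near $x$, and fix $0<\gamma<\gamma_0$. For every deterministic sequence $y_n$ that is $O(n^{-A})$ for some $A>0$,
\begin{multline}\label{eq:expansion}
\Pi\big(\delta_n^{-1}(\hat F_G(x)-F_0(x))\le y_n\mid\data\big)\\
=\frac12+\frac{y_n-\mu\delta_n\log n}{\sqrt{2\pi}\,v_*}+o\big(|y_n|+\delta_n\log n\big)+o_\pb(n^{-\gamma}).
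\end{multline}
Consequently,
\begin{equation}\label{eq:median}
q_n(1/2)-F_0(x)=(\mu+o_\pb(1))\,\delta_n^2\log n+O_\pb(\delta_nn^{-\gamma}).
\end{equation}
If $\gamma_0>1-\beta/2$, which holds for all $\beta\in[20/11,2)$, then $(n/\log n)^{2-\beta}(q_n(1/2)-F_0(x))\to\mu$ in probability.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:IIE}--\ref{thm:median}]
We reduce the event $\{\hat F(x)\le b\}$ to a comparison of two independent minima, and then apply the lemmas of Appendix \ref{app:lemmas}. The two procedures are treated together. For the IIE, $\hat F=\hat F_n$ and the \emph{weights} $w,w_1,w_2,\dots$ all equal $1$. For the IIP, $\hat F=\hat F_G$ and the weights are independent standard exponentials. We realize the posterior draw as
\begin{equation}\label{eq:gammarep}
G=\frac1W\Big(\Xi+\sum_{i=1}^nw_i\delta_{Z_i}\Big),\qquad W=\Xi([0,\infty))+\sum_{i=1}^nw_i,
\end{equation}
where $\Xi$ is an independent gamma process with shape measure $\alpha$. Below, $C$ denotes a positive constant that may change from line to line, and $a_n\preceq b_n$ means $a_n\le n^{o(1)}b_n$.

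\emph{Step 1: scales.} Write $f=f_0(x)$ and $g=g_0(x)$, and set
\[
\sigma=p_0g^an^{a-1},\quad h=\sqrt{2\sigma/f},\quad N=ngh,\quad \epsilon=N^{-(2-r)/4},\quad B=\epsilon N,\quad R=\epsilon^2N .
\]
Then $N\asymp n^{\beta/2}$ and $R\asymp n^{(1+r)/4}$, so that
\begin{equation}\label{eq:scales}
\sqrt n\log n\ll R\ll B\ll N\ll n,\qquad R^{1/2-a}=\epsilon,\qquad n^{-1/2}\log n\ll\epsilon .
\end{equation}
Let $\psi(y)=e^{-y}-1+y$ and $K=\Gamma(2-r)\,\ex w^r$. For $\theta,u>0$, direct computation gives
\begin{equation}\label{eq:Psi}
\begin{gathered}
\Psi(\theta):=\int_0^\infty\ex\,\psi(\theta ws^{-a})\,ds=\frac{K\theta^r}{r-1},\qquad
I(u):=\sup_{\theta>0}\{\theta u-\Psi(\theta)\}=K\theta(u)^r,\\
\theta(u):=I'(u)=\big((1-a)u/K\big)^{1/(r-1)} .
\end{gathered}
\end{equation}
Define $u_n$ by $I(u_n)=\log N$, and let $\theta_n=\theta(u_n)$. Thus
\begin{equation}\label{eq:theta}
\theta_n=(K^{-1}\log N)^a,\qquad u_n\theta_n=\frac{\log N}{1-a}.
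\end{equation}
We consider slopes
\begin{equation}\label{eq:b}
b=F_0(x)+zfh=F_0(x)+\zeta\sqrt{f\sigma/\theta_n},\qquad \zeta=z\sqrt{2\theta_n},
\end{equation}
where $z=z_n$ is deterministic and $\zeta$ stays bounded. Introduce the noise, the drift and the local amplitude
\[
D(t)=\frac1\sigma\Big(\frac1n\sum_{i=1}^nw_ip(t-Z_i)-H_0(t)\Big),\quad
d(t)=\frac{H_0(t)-H_0(x)-b(t-x)}\sigma,\quad
\lambda(t)=\Big(\frac{g_0(t)}g\Big)^a .
\]
Taylor's theorem and the convexity of $d$ give
\begin{equation}\label{eq:drift}
d(x+hc)=(1+o(1))c^2-2zc\ \text{ uniformly in }|c|\le2\log n,\qquad \inf_{[0,T]}d\ge-C/\theta_n .
\end{equation}

\emph{Step 2: a shot noise process.} Let $\nu$ be an independent $\mathrm{Gamma}(n+1,1)$ variable and put $s(t)=\nu G_0(t)-nG_0(x)$. The ordered values $\nu G_0(Z_i)$, followed by $\nu$, are the first $n+1$ arrivals of a unit Poisson process. Hence the points $\xi_i=s(Z_i)$ can be completed to a unit Poisson process $\xi$ on $\mathbb R$ by adding points outside $(-nG_0(x),\nu-nG_0(x))$. The point $s(Z_i)$ carries the weight $w_i$, and the added points get independent weights. Define
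\[
\varphi(s)=s^{-a}\ind_{(0,R]}(s),\qquad S(s)=\sum_iw_i\varphi(s-\xi_i)-\int\varphi,\qquad S_i=S(\xi_i)+\eta_i/n .
\]
Here the $\eta_i$ are independent standard normal variables, which serve only to provide densities. The process $S$ is stationary and $R$-dependent.

\emph{Step 3: blocks.} Let $J=\lceil\epsilon^{-1}\log n\rceil$ and $\mathcal C=\{\pm(j-\frac12)\epsilon:1\le j\le J\}$. For $c\in\mathcal C$, put
\[
\mathcal B_c=[Nc-B/2+R,\;Nc+B/2-R],\qquad V_c=\min\{S_i:\xi_i\in\mathcal B_c\}.
\]
An empty block is given an independent uniform value in $[0,1]$. The $V_c$ are then independent copies of an absolutely continuous variable $V$. Define $t_c$ by $n(G_0(t_c)-G_0(x))=Nc$, so that $t_c=x+hc+O(h^2c^2)$. With $\lambda_c=\lambda(t_c)$ and $d_c=d(t_c)$, let
\[
M^+=\min_{c>0}(\lambda_cV_c+d_c),\qquad M^-=\min_{c<0}(\lambda_cV_c+d_c).
\]

\emph{Step 4: conclusion.} By Lemma \ref{lem:reduction}, the events $\{\hat F(x)\le b\}$ and $\{M^+<M^-\}$ differ by an event of probability $\preceq\epsilon$. By Lemma \ref{lem:race}(b), $\pb(M^+<M^-)=\Phi(\zeta)+o(1)$. From \eqref{eq:theta}, $\sqrt{f\sigma/\theta_n}$ is asymptotic to $v\delta_n$ for unit weights and to $v_*\delta_n$ for exponential weights. This proves Theorem \ref{thm:IIE}.

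For the IIP, condition on the data, $\nu$ and $\xi$. The conditional probability of the first event is its posterior probability, and that of the second is $U=\pb(M^+<M^-\mid\xi)$. Lemmas \ref{lem:reduction} and \ref{lem:variance} therefore give
\begin{equation}\label{eq:deterministic}
\ex\big|\Pi(\hat F_G(x)\le b\mid\data)-\pb(M^+<M^-)\big|\preceq\epsilon+N^{(1-\kappa)/2}\asymp n^{-\gamma_0}.
\end{equation}
This proves the convergence in Theorem \ref{thm:IIP} for each $y$. Uniformity follows from monotonicity.

Next take $b=F_0(x)+\delta_ny_n$, and let $z_0=-\frac12a\,(g_0'(x)/g)\,hu_n$. By \eqref{eq:theta},
\[
z_0fh=-a\,\frac{g_0'(x)}g\,\sigma u_n=(\mu+o(1))\,\delta_n^2\log n,\qquad hu_n\sqrt{\theta_n}\asymp\delta_n\log n .
\]
So \eqref{eq:expansion} follows from \eqref{eq:deterministic} and Lemma \ref{lem:race}(c). Apply it with $y_n=\mu\delta_n\log n\pm(\varepsilon\delta_n\log n+n^{-\gamma})$, for an arbitrary fixed $\varepsilon>0$. With probability tending to one, the two posterior probabilities lie on opposite sides of $1/2$, which gives \eqref{eq:median}. Finally, $\delta_n^2\log n=(n^{-1}\log n)^{2-\beta}$, and this dominates $\delta_nn^{-\gamma}$ if $\gamma>1-\beta/2$. For $\beta\ge20/11$ we have $2-r\ge7/9$ and $2(\kappa-1)>2/5$, so $\gamma_0>\beta/20\ge1-\beta/2$.
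\end{proof}

We turn to the credible interval $I_{n,\tau}=[q_n(\tau/2),q_n(1-\tau/2)]$, whose length we denote by $|I_{n,\tau}|$. Its coverage is governed by $P_n=\Pi(\hat F_G(x)\le F_0(x)\mid\data)$. In \cite{GJ} this variable has the Bayes--Chernoff limit, whereas here it tends to the constant $1/2$.

\begin{corollary}\label{cor:coverage}
Assume Conditions \ref{cond:k} and \ref{cond:F}.
\begin{itemize}
\item[(a)] For every fixed $\tau\in(0,1)$, $\pb(F_0(x)\in I_{n,\tau})\to1$.
\item[(b)] For every fixed $\tau\in(0,1)$, the interval $\hat F_n(x)\pm\frac12\Gamma(1+r)^{-a/2}|I_{n,\tau}|$ has limiting coverage $1-\tau$.
\item[(c)] Let $f_0$ be Lipschitz near $x$ and $0<\gamma<\min\{\gamma_0,1-\beta/2\}$. With the vanishing credibility $1-\tau_n=n^{-\gamma}$, we still have $\pb(F_0(x)\in I_{n,\tau_n})\to1$, and $|I_{n,\tau_n}|=(1+o_\pb(1))\sqrt{2\pi}\,v_*\delta_nn^{-\gamma}$.
\end{itemize}
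\end{corollary}

\begin{proof}
The interval $I_{n,\tau}$ contains $F_0(x)$ whenever $|P_n-\frac12|<(1-\tau)/2$. Theorem \ref{thm:IIP} thus gives (a). It also gives $|I_{n,\tau}|/\delta_n\to2v_*\Phi^{-1}(1-\tau/2)$ in probability, so (b) follows from Theorem \ref{thm:IIE}. For (c), use \eqref{eq:expansion} with $y_n=0$ for the coverage, and with fixed multiples of $n^{-\gamma}$ for the endpoints.
\end{proof}

Neither (b) nor (c) requires an estimate of $f_0(x)$ or $g_0(x)$.

\section{Examples}\label{sec:ex}

Let $k(y)=k_0y^{\beta-1}\exp(-\varsigma y^m)$ with $\varsigma>0$ and $m\ge1$. This is a Gamma density for $m=1$ and a Weibull density for $m=\beta$. Expanding the exponential and using the Beta integral shows that Condition \ref{cond:k} holds with
\[
l(u)=\sum_{j\ge1}\frac{(-\varsigma)^j\,\Gamma(\beta+jm)}{j!\,\Gamma(\beta)\Gamma(jm)}\,u^{jm-1}.
\]
The series converges uniformly on $[0,T]$, because $\Gamma(\beta+jm)/\Gamma(jm)=O(j^\beta)$.

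The table below evaluates the exponents in our theorems for Lipschitz $f_0$. An error exponent $e$ stands for a bound $O_\pb(n^{-e'})$ for every $e'<e$. For comparison, the last row comes from the usual balance between a bias of order $h$ and a standard deviation of order $n^{-1/2}h^{1/2-\beta}$, which at $\beta=1$ gives the cube root rate.

\begin{center}
\begin{tabular}{lccccc}
\hline
$\beta$ & $1.6$ & $5/3$ & $1.75$ & $1.8$ & $1.9$\\ \hline
IIE and posterior draws: $1-\beta/2$ & 0.200 & 0.167 & 0.125 & 0.100 & 0.050\\
Posterior median: $\min\{2-\beta,\,1-\beta/2+\gamma_0\}$ & 0.267 & 0.271 & 0.239 & 0.200 & 0.100\\
$1/(2\beta+1)$ & 0.238 & 0.231 & 0.222 & 0.217 & 0.208\\ \hline
\end{tabular}
\end{center}

We report no simulations. The proofs neglect $\log\log n$ against $\log n$, so the constants in \eqref{eq:const} need not be accurate at moderate sample sizes.

\section{Conclusion}

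For noise of shape $3/2<\beta<2$, under Conditions \ref{cond:k} and \ref{cond:F}, the Isotonic Inverse Posterior does not follow the Isotonic Inverse Estimator. Its width has the order of the estimator's error, while its centre is much closer to the truth. The results are pointwise in $x$ and $F_0$. When $\gamma_0\le1-\beta/2$, or when $g_0'(x)=0$, Theorem \ref{thm:median} gives only an upper bound on the error of the median, and we do not claim that $\gamma_0$ is optimal. The boundary case $\beta=3/2$ is not covered.

\appendix
\section{Complementary results}\label{app:lemmas}

We keep the notation of the proof in Section \ref{sec:main}, assume Conditions \ref{cond:k} and \ref{cond:F}, and take $n$ large. An event is \emph{negligible} if its probability is $O(n^{-A})$ for every $A$. We use the Mecke formula \cite[Chapter 4]{LP}: the expected sum of a functional over points, or pairs of distinct points, of a Poisson process is the integral of its expectation with those points inserted. Inserting a point at $s$ does not change $S(s)$, and can only increase $S$ elsewhere.

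The function $\Psi_R(\theta)=\log\ex e^{-\theta S(0)}$ is the integral in \eqref{eq:Psi} restricted to $(0,R]$. Since $R^{1-2a}=\epsilon^2$,
\begin{equation}\label{eq:PsiR}
0\le\Psi^{(j)}(\theta)-\Psi_R^{(j)}(\theta)\le C\theta^{2-j}\epsilon^2\quad(j=0,1,2),\qquad \pb(S(0)\le-u)\le e^{-I(u)} .
\end{equation}
Let $S'$ be either $S$ itself, or the process built from the same points $\xi$ with independent new weights. For $y,y'\ge0$ we have $\psi(y+y')\le\psi(y)+\psi(y')+yy'$. Also $\int\varphi(y)\varphi(y+s)\,dy\le C|s|^{1-2a}$. Hence, in both cases,
\begin{equation}\label{eq:far}
\ex\,e^{-\theta S(0)-\theta S'(s)}\le Ce^{2\Psi(\theta)}\qquad\text{for }|s|\ge s_0(\theta):=\theta^{2/(2a-1)} .
\end{equation}
Finally, put
\[
\ell=\sqrt{\log n},\qquad \underline u=u_n-\ell/\theta_n,\qquad \overline u=u_n+\ell/\theta_n,\qquad u_*=u_n-2\ell/\theta_n .
\]
A point $\xi_i$ is called \emph{low} if $S(\xi_i)\le-u_*$. Note that $I(u_*)\sim\log N$.

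\begin{lemma}\label{lem:coupling}
With probability $1-O(1/n)$, we have $|\nu-n|\le\sqrt n\log n$ and the following two statements hold.
\begin{itemize}
\item[(a)] $D(t)\ge-C\log n$ for all $t\in[0,T]$.
\item[(b)] $|D(t)-\lambda(t)S(s(t))|\le C\epsilon\log n$ for all $t$ such that $|t-x|\le2h\log n$ and $\min\{D(t),S(s(t))\}\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
The bound on $\nu$ fails only on a negligible event. Condition on a value of $\nu$ that satisfies it; this does not affect the law of the data. Put
\[
A_t(y)=\frac{p(t-y)}{n\sigma},\qquad \tilde A_t(y)=\lambda(t)\varphi(s(t)-s(y)),
\]
the second only for $|t-x|\le2h\log n$. Let $\mathbb S[A]=\sum_{i\le n}\{w_iA(Z_i)-\ex A(Z_1)\}$. Then $D(t)=\mathbb S[A_t]$. The variable $s(Z_1)$ is uniform on an interval of length $\nu$ that contains $[s(t)-R,s(t)]$. Therefore, by \eqref{eq:scales},
\begin{equation}\label{eq:centring}
\lambda(t)S(s(t))=\mathbb S[\tilde A_t]+\lambda(t)\Big(\frac n\nu-1\Big)\int\varphi=\mathbb S[\tilde A_t]+O(\epsilon\log n).
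\end{equation}

By Lemma \ref{lem:resolvent}, $A_t(y)=\{ng(t-y)\}^{-a}(1+O(t-y))$ for $0\le y<t$. If $\tilde A_t(y)\ne0$, then $0<t-y\le CR/n$ and $s(t)-s(y)=ng_0(t)(t-y)(1+O(\epsilon))$. In that case
\begin{equation}\label{eq:ratio}
A_t(y)=(1+O(\epsilon))\tilde A_t(y).
\end{equation}
If $\tilde A_t(y)=0$ and $y<t$, then $t-y\ge R/(Cn)$. Consider the two families
\[
\Delta_t(y)=A_t(y)\ind\{t-y>1/n\}\qquad\text{and}\qquad\Delta_t(y)=(A_t-\tilde A_t)(y)\ind\{t-y>1/n\},
\]
and set $e_n=1$ for the first and $e_n=\epsilon$ for the second. As $g_0$ is bounded on $[0,T]$, $2a>1$ and $R^{1-2a}=\epsilon^2$, both satisfy $\|\Delta_t\|_\infty\le Ce_n$ and $n\ex\Delta_t^2(Z_1)\le Ce_n^2$. We claim that, with probability $1-O(1/n)$,
\begin{equation}\label{eq:maximal}
\sup_t|\mathbb S[\Delta_t]|\le Ce_n\log n .
\end{equation}
Bernstein's inequality gives this on a grid of mesh $n^{-m}$, for any fixed $m$. Take $m\ge3$ large, and let $t$ lie in a grid cell with endpoint $t'$. By the H\"older continuity in Lemma \ref{lem:resolvent}, $|\Delta_t-\Delta_{t'}|\le n^{-3}$ outside at most two intervals that depend only on the cell. These are swept out by the jumps at $t-y=1/n$ and $s(t)-s(y)=R$, and have $G_0$-measure $O(n^{-m})$. With probability $1-O(1/n)$, none of these $O(n^m)$ intervals contains two observations, and $\max_{i\le n}w_i\le3\log n$. This proves \eqref{eq:maximal}.

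Let $D_1$ and $\tilde D_1$ be the sums of $w_iA_t(Z_i)$ and of $w_i\tilde A_t(Z_i)$ over the observations with $0<t-Z_i\le1/n$. They are nonnegative and have bounded means. By \eqref{eq:ratio}, $D_1=(1+O(\epsilon))\tilde D_1$, and their means differ by $O(\epsilon)$. Now \eqref{eq:centring} and \eqref{eq:maximal} give
\begin{gather*}
D(t)=D_1+O(\log n),\qquad \lambda(t)S(s(t))=\tilde D_1+O(\log n),\\
D(t)-\lambda(t)S(s(t))=D_1-\tilde D_1+O(\epsilon\log n).
\end{gather*}
The first relation proves (a). Under the assumption in (b), the first two show that $D_1$ and $\tilde D_1$ are $O(\log n)$. The third then proves (b).
\end{proof}

Fix $\varepsilon_0>0$ so small that $Be^{-I((1-\varepsilon_0)u_n)}\to0$. This is possible because $B=N^{(2+r)/4}$ and $r<2$.

\begin{lemma}\label{lem:block}
Let $\Lambda(u)=-\log\pb(V>-u)$. Uniformly for $(1-\varepsilon_0)u_n\le u\le\log^3n$, with the derivative understood almost everywhere,
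\[
\Lambda(u)=(1+o(1))\frac{Be^{-I(u)}}{\sqrt{2\pi rI(u)}},\qquad -(\log\Lambda)'(u)=(1+o(1))\,\theta(u).
\]
\end{lemma}

\begin{proof}
Let $(1-\varepsilon_0)u_n\le u\le2\log^3n$. Write $\theta=\theta(u)$, $I=I(u)$, $L=\theta^r=I/K$, and
\[
\chi(u)=\theta e^{-I}/\sqrt{2\pi rI}.
\]
Here $L\ge C^{-1}\log n$, and $L$ is at most a power of $\log n$. It suffices to show that the density of $V$ at $-u$ is $(1+o(1))B\chi(u)$, uniformly. Indeed, the derivative of $-e^{-I}/\sqrt{2\pi rI}$ is $(1+1/(2I))\chi$, and Chernoff's bound gives $\pb(V\le-2\log^3n)\le CBe^{-I(2\log^3n)}$. Integration then gives $\pb(V\le-u)\sim B\chi(u)/\theta\to0$ for $u\le\log^3n$, and both claims follow.

For a Borel set $E\subset(-\infty,0)$, with sums over the points of one block,
\[
0\le\sum_i\ind\{S_i\in E\}-\ind\{V\in E\}\le\sum_{i\ne j}\ind\{S_i\in E,\ S_j\le S_i\}.
\]
By the Mecke formula, the density of $V$ at $-u$ therefore lies between
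\begin{equation}\label{eq:sandwich}
(B-2R)\Big(\chi_1-\int_{-B}^B\chi_2(s)\,ds\Big)\qquad\text{and}\qquad(B-2R)\chi_1 .
\end{equation}
Here $\chi_1$ is the density of $O=S(0)+\eta/n$ at $-u$. The quantity $\chi_2(s)$ is the integral over $y\le-u$ of the joint density at $(-u,y)$ of
\[
O_0=S(0)+w\varphi(-s)+\eta/n,\qquad O_s=S(s)+w'\varphi(s)+\eta'/n,
\]
where $w,w',\eta,\eta'$ belong to the two inserted points. These densities are continuous, owing to the normal terms.

\emph{A Fourier bound.} Tilt the underlying law by a factor proportional to $e^{-\theta O}$, or to $e^{-\theta'(O_0+O_s)}$ with $0<\theta'\le\theta$. The weighted points still form a Poisson process. It remains independent of the inserted weights and of the normal terms, and the latter keep their variance. At position $-Ly$ and weight $w$, the intensity is multiplied by at least $e^{-2w}$, provided that $y\ge1$ and that $y$ avoids a certain interval $\mathcal J$ of length one. The characteristic function of $\theta O$, respectively $\theta O_0$, at $\omega$ thus has modulus at most $\exp\{-L\mathcal Q(\omega)-\omega^2\theta^2/(2n^2)\}$, where
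\[
\mathcal Q(\omega)=e^{-4}\int_{[1,R/L]\setminus\mathcal J}\ex\big[(1-\cos(\omega wy^{-a}))\ind\{1\le w\le2\}\big]\,dy .
\]
Choose a constant $A$ with $AL\ge2\log n$. The Riemann--Lebesgue lemma, applied on a long fixed interval of values of $y$, gives a constant $\omega_A$ such that $\mathcal Q(\omega)\ge A$ for $|\omega|\ge\omega_A$, wherever $\mathcal J$ lies. For $|\omega|\le\omega_A$, integrating over a fixed interval of length two on which $2\omega_Ay^{-a}\le1$ gives $\mathcal Q(\omega)\ge\omega^2/C$. The modulus is therefore at most
\begin{equation}\label{eq:fourier}
e^{-L\omega^2/C}+n^{-2}e^{-\omega^2\theta^2/(2n^2)},
\end{equation}
and the second term has integral $O(1/n)$. In particular, the tilted density of $O$, respectively $O_0$, is at most $C\theta/\sqrt L$.

\emph{One point.} Under the tilt $e^{-\theta O}$, \eqref{eq:PsiR} shows that $\theta(O+u)$ has mean $o(1)$ and variance $rI+o(1)$. The third moment of its L\'evy measure is $O(L)$. Hence the characteristic function of $\theta(O+u)/\sqrt{rI}$ converges to the standard normal one, along any sequence of admissible $u$. By \eqref{eq:fourier} it converges in $L^1$. So the tilted density of $O$ at $-u$ is $(1+o(1))\theta/\sqrt{2\pi rI}$. Undoing the tilt multiplies this by $e^{-\theta u}\ex e^{-\theta O}=(1+o(1))e^{-I}$. Thus $\chi_1=(1+o(1))\chi(u)$.

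\emph{Two points.} The bound on the tilted density gives, for $0<\theta'\le\theta$,
\begin{equation}\label{eq:chi2}
\chi_2(s)\le C\theta L^{-1/2}e^{-2\theta'u}\,\ex e^{-\theta'(O_0+O_s)} .
\end{equation}
For $|s|\ge s_0=s_0(\theta)$, take $\theta'=\theta$. By \eqref{eq:far}, $\chi_2(s)\le C\chi(u)e^{-I}$.

For $|s|<s_0$, take $\theta'=\theta/2$, and apply the identity
\[
\psi\Big(\frac{y+y'}2\Big)=\frac{\psi(y)+\psi(y')}2-\frac12\big(e^{-y/2}-e^{-y'/2}\big)^2
\]
with $y=\theta w\varphi(-t)$ and $y'=\theta w\varphi(s-t)$, where $t$ is the position of a Poisson point. Consider the interval of length $\min(|s|,L)$ immediately to the left of $\max(0,s)$. For $t$ in it, one of $y,y'$ vanishes and the other is at least $w$. Hence
\[
\ex e^{-\theta(S(0)+S(s))/2}\le\exp\{\Psi(\theta)-\min(|s|,L)/C\}.
\]
Since $s_0<R$, the inserted weight contributes a further factor $\ex\exp(-\theta w|s|^{-a}/2)\le2|s|^a/\theta$. So \eqref{eq:chi2} gives $\chi_2(s)\le C\chi(u)\theta^{-1}|s|^ae^{-\min(|s|,L)/C}$. Altogether,
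\[
\int_{-B}^B\chi_2(s)\,ds\le C\chi(u)\big(\theta^{-1}+s_0^2e^{-L/C}+Be^{-I}\big)=o(\chi(u)),
\]
because $s_0$ is a fixed power of $L$. Inserting these estimates in \eqref{eq:sandwich} completes the proof.
\end{proof}

\begin{lemma}\label{lem:race}
Let $b$ be as in \eqref{eq:b}.
\begin{itemize}
\item[(a)] The events $\{-M^\pm\notin[\underline u,\log n]\}$ are negligible, and $\pb(|M^+-M^-|\le\epsilon\log^2n)\preceq\epsilon$.
\item[(b)] $\pb(M^+<M^-)=\Phi(\zeta)+o(1)$.
\item[(c)] Suppose that $f_0$ is Lipschitz near $x$ and that $z=O(n^{-A})$ for some $A>0$. With $z_0=-\frac12a\,(g_0'(x)/g)\,hu_n$ and $\rho=|z|+hu_n$,
\[
\pb(M^+<M^-)=\tfrac12+(z-z_0)\sqrt{\theta_n/\pi}+o\big(\rho\sqrt{\theta_n}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By the independence of the blocks,
\[
\Lambda^\pm(u):=-\log\pb(M^\pm>-u)=\sum_{c\in\mathcal C,\ \pm c>0}\Lambda\Big(\frac{u+d_c}{\lambda_c}\Big).
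\]
Let $\mathcal V=[\underline u,\overline u]$ and $\mathcal W=[\underline u,\log n]$. We have $\lambda_c=1+O(h\log n)$. For $u\in\mathcal W$, the arguments of $\Lambda$ thus equal $u+d_c+o(1/\theta_n)$, and by \eqref{eq:drift} they lie in the range of Lemma \ref{lem:block}.

Let $u\in\mathcal V$, so that $\theta(u)\sim\theta_n$, and put $y=c\sqrt{2\theta_n}$. By \eqref{eq:drift}, $\theta_nd_c=y^2/2-\zeta y+o(1)$ for bounded $y$, and $\theta_nd_c\ge y^2/4-C$ for all $c$. By Lemma \ref{lem:block} and the monotonicity of $\theta(\cdot)$, the term with index $c$ divided by $\Lambda(u)$ is $e^{-y^2/2+\zeta y}+o(1)$ for bounded $y$, and is always at most $Ce^{-y^2/8}$. The values of $y$ have spacing $\epsilon\sqrt{2\theta_n}\to0$. Passing from sums to integrals gives, uniformly on $\mathcal V$,
\begin{equation}\label{eq:hazard}
\Lambda^\pm(u)=(1+o(1))\,\frac{\Lambda(u)}{\epsilon}\sqrt{\frac\pi{\theta_n}}\;e^{\zeta^2/2}\,\Phi(\pm\zeta).
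\end{equation}

(a) Since $B/\epsilon=N$, \eqref{eq:hazard} gives $\log\Lambda^\pm(u)=\log N-I(u)+O(\log\log n)$ on $\mathcal V$. Hence $\Lambda^\pm(\underline u)\ge e^{\ell/2}$ and $\Lambda^\pm(\overline u)\le e^{-\ell/2}$. Also $\Lambda^\pm(\log n)\le J\Lambda(\frac12\log n)$, and $I(\frac12\log n)\ge\log^2n$. So the events $\{-M^\pm\notin\mathcal W\}$ are negligible, and
\begin{equation}\label{eq:central}
\pb(-M^\pm\notin\mathcal V)\le2e^{-\ell/2}.
\end{equation}
On $\mathcal W$, the density of $-M^+$ is $-(\Lambda^+)'e^{-\Lambda^+}\le C\theta(\log^3n)\Lambda^+e^{-\Lambda^+}\preceq1$. As $M^+$ and $M^-$ are independent, the second assertion follows.

(b) The variable $\mathcal E=\Lambda^-(-M^-)$ is standard exponential. Let $\varrho=\Lambda^+/\Lambda^-$. Up to a term that is $O(n^{-A'})$ for every $A'$,
\begin{equation}\label{eq:race}
\pb(M^+<M^-)-\tfrac12=\ex\big[\big(e^{-\mathcal E}-e^{-\varrho(-M^-)\mathcal E}\big)\ind\{-M^-\in\mathcal W\}\big].
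\end{equation}
By \eqref{eq:hazard}, $\varrho=\Phi(\zeta)/\Phi(-\zeta)+o(1)$ on $\mathcal V$. Now use \eqref{eq:central} and $\ex e^{-t\mathcal E}=1/(1+t)$.

(c) In this case $d_c=c^2-2zc+O(h|c|^3+h|z|c^2)$ and $1/\lambda_c=1-(ag_0'(x)/g+o(1))hc$, uniformly in $c$. Write $(u+d_c)/\lambda_c=u+c^2+\Delta_c(u)$. Then
\[
|\Delta_c(u)|\le\rho\log^4n\ \text{ on }\mathcal W,\qquad
\Delta_c(u)=-2(z-z_0)c+o\big(\rho|c|(1+c^2)\big)\ \text{ on }\mathcal V .
\]
Let $\Lambda^0(u)=\sum_{c>0}\Lambda(u+c^2)$, which equals the corresponding sum over $c<0$. Since $\rho$ is polynomially small, Lemma \ref{lem:block} gives, uniformly on $\mathcal W$,
\[
\frac{\Lambda^\pm(u)}{\Lambda^0(u)}=1-\sum_{\pm c>0}\frac{\Lambda(u+c^2)}{\Lambda^0(u)}\,(1+o(1))\,\theta(u+c^2)\,\Delta_c(u).
\]
In particular, $|\varrho-1|\le\rho(\log n)^C$ on $\mathcal W$.

On $\mathcal V$, regard the ratios $\Lambda(u+c^2)/\Lambda^0(u)$ as a probability distribution for $y=|c|\sqrt{2\theta_n}$. As in the proof of \eqref{eq:hazard}, it converges to the half-normal law, with a uniform Gaussian tail bound. Moreover, $\theta(u+c^2)/\theta_n$ tends to one for bounded $y$ and is at most $C(1+y^2)^C$. The half-normal law has mean $\sqrt{2/\pi}$, so that on $\mathcal V$
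\[
\frac{\Lambda^\pm}{\Lambda^0}=1\pm2(z-z_0)\sqrt{\theta_n/\pi}+o\big(\rho\sqrt{\theta_n}\big),\qquad
\varrho=1+4(z-z_0)\sqrt{\theta_n/\pi}+o\big(\rho\sqrt{\theta_n}\big).
\]
The difference of exponentials in \eqref{eq:race} is $(\varrho-1)\mathcal Ee^{-\mathcal E}+O((\varrho-1)^2)$. By \eqref{eq:central}, the set $\mathcal W\setminus\mathcal V$ contributes $O(e^{-\ell/2}\rho(\log n)^C)=o(\rho)$. The claim follows, since $\ex\,\mathcal Ee^{-\mathcal E}=1/4$.
\end{proof}

\begin{lemma}\label{lem:reduction}
For $b$ as in \eqref{eq:b}, the symmetric difference of $\{\hat F(x)\le b\}$ and $\{M^+<M^-\}$ has probability $\preceq\epsilon$.
\end{lemma}

\begin{proof}
Let $Q=D+d+\mathcal R$. Here $\mathcal R=0$ for the IIE, and for the IIP
\[
\mathcal R(t)=\frac1\sigma\Big\{\frac1n\int p(t-y)\,d\Xi(y)-b\Big(\frac Wn-1\Big)t\Big\}.
\]
By \eqref{eq:gammarep}, $Q(t)$ is an increasing affine function of $H_n(t)-bt$, respectively $H_G(t)-bt$. So $\hat F(x)\le b$ if and only if the convex minorant $Q^\star$ of $Q$ has right derivative at most $0$ at $x$.

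Put $Q^-=\inf_{[0,x]}Q$ and $Q^+=\inf_{[x,T]}Q$. If $Q^+<Q^-$, then by lower semicontinuity $Q$, and hence $Q^\star$, attains its minimum to the right of $x$. Thus $\hat F(x)\le b$. If $Q^-<Q^+$, then $Q^\star(t)\ge Q^-+(Q^+-Q^-)(t-x)_+/T$. A nonpositive right derivative at $x$ would force $Q^\star(x)=Q^-$, which contradicts this bound. Thus $\hat F(x)>b$. In view of Lemma \ref{lem:race}(a), it suffices to prove that
\begin{equation}\label{eq:QM}
|Q^\pm-M^\pm|\le C\epsilon\log n
\end{equation}
outside an event of probability $\preceq\epsilon$.

We work on the event of Lemma \ref{lem:coupling}, on which $|s(x)|<R/2$. Discarding negligible events, we may assume that $M^\pm\le-\underline u$, that $|\eta_i|\le\log n$ for all points in $[-JB,JB]$, and that every subinterval of $[-JB,JB]$ of length $R/2$ contains a point. We may also assume that every low point in $[-JB,JB]$ lies in a block. Indeed, by the Mecke formula and \eqref{eq:PsiR}, the expected number of exceptions is at most $CJRe^{-I(u_*)}\preceq\epsilon$.

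On this event, $M^\pm$ is attained at a low point $s(t^\pm)$, where $t^-<x<t^+$. The times $t^\pm$ are defined without reference to $\Xi$. Since $\alpha$ has a bounded density, $\ex\int|p(t-y)|\,d\Xi(y)\le C$ for all $t\le T$. With probability $1-O(n^{-1/2})$, these integrals at $t^\pm$ and the total mass of $\Xi$ are thus at most $\sqrt n$, and $|W-n|\le\sqrt n\log n$. As $p$ is bounded below and $\sigma^{-1}n^{-1/2}\le C\epsilon$, we may assume that
\[
\inf_{[0,T]}\mathcal R\ge-C\epsilon\log n,\qquad \mathcal R(t^\pm)\le C\epsilon\log n .
\]

If $|s(t)-Nc|\le B$ for some $c\in\mathcal C$, then $|t-t_c|\le C\epsilon h$. In this range $|d'|=|F_0-b|/\sigma\le Ch^{-1}\log n$, so
\begin{equation}\label{eq:freeze}
|d(t)-d_c|\le C\epsilon\log n,\qquad|\lambda(t)-\lambda_c|\le C\epsilon h .
\end{equation}
By Lemma \ref{lem:coupling}, $|S|\le C\log n$ at all low points in the blocks. Lemma \ref{lem:coupling}(b) and \eqref{eq:freeze} now give $Q(t^\pm)\le M^\pm+C\epsilon\log n$. This is one half of \eqref{eq:QM}.

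For the other half, suppose that $t\ge x$ and $Q(t)\le M^+$. By \eqref{eq:drift} and convexity, $d(t)\ge\frac18\log^2n$ when $|t-x|\ge\frac12h\log n$. Lemma \ref{lem:coupling}(a) therefore forces $|t-x|<\frac12h\log n$. Next, $D(t)\le-\underline u+C/\theta_n$, so Lemma \ref{lem:coupling}(b) gives $S(s(t))\le-u_*$. Let $\xi_i$ be the first point with $\xi_i\ge s(t)$. It is within $R/2$ of $s(t)$, and $S$ is nonincreasing on $[s(t),\xi_i]$. So $\xi_i$ is low and lies in a block $\mathcal B_c$. Since $\xi_i>-R$, we have $c>0$. By Lemma \ref{lem:coupling}(b) and \eqref{eq:freeze},
\[
Q(t)\ge\lambda(t)S(\xi_i)+d(t)-C\epsilon\log n\ge\lambda_cV_c+d_c-C\epsilon\log n\ge M^+-C\epsilon\log n .
\]
For $t\le x$ with $Q(t)\le M^-$ the argument is the same, except that $\xi_i\le s(x)+R/2<R$ gives $c<0$.
\end{proof}

The last lemma of this appendix explains why the posterior is asymptotically not random.

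\begin{lemma}\label{lem:variance}
For exponential weights and $b$ as in \eqref{eq:b}, the variable $U=\pb(M^+<M^-\mid\xi)$ satisfies $\operatorname{Var}U\preceq N^{1-\kappa}+\epsilon^2$.
\end{lemma}

\begin{proof}
Cover $[-JB,JB]$ by $O(R^{-1}N\log n)$ consecutive intervals $\mathcal K_j$ of length $R$. Then $U$ is a function of the independent restrictions of $\xi$ to these intervals. Let $\xi^{(j)}$ be obtained by resampling $\xi$ on $\mathcal K_j$, and let $U^{(j)}$ be the corresponding value of $U$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that $\operatorname{Var}U\le\frac12\sum_j\ex(U-U^{(j)})^2$.

Let $E_j$ be the event that $\mathcal K_j\cup\mathcal K_{j+1}$ contains a low point. Let $E_*$ be the event that $\min(M^+,M^-)$ is not attained at a low point. It is negligible, by Lemma \ref{lem:race}(a), \eqref{eq:drift} and the normal tails of the $\eta_i$.

Give the points shared by $\xi$ and $\xi^{(j)}$ the same weights and normal terms. Resampling then changes no value $S_i$ outside $\mathcal K_j\cup\mathcal K_{j+1}$. If $E_j\cup E_*$ occurs for neither configuration, the overall minimum is attained at the same point in both. Hence
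\[
|U-U^{(j)}|\le\pb(E_j\cup E_*\mid\xi)+\pb(E_j\cup E_*\mid\xi^{(j)}),
\]
where the second term refers to the resampled configuration. It follows that
\begin{equation}\label{eq:ES}
\operatorname{Var}U\le4\sum_j\big\{\ex[\pb(E_j\mid\xi)^2]+\pb(E_*)\big\}.
\end{equation}

Let $S'$ be built from $\xi$ with independent weights $w_i'$, and put $\varpi(s)=\pb(S(0)\le-u_*,\,S'(s)\le-u_*)$. The quantity $\ex[\pb(E_j\mid\xi)^2]$ is the probability that $E_j$ occurs for both sets of weights. Count equal and distinct pairs of points by the Mecke formula, and drop the nonnegative contributions of the inserted points. This gives
\begin{equation}\label{eq:pairs}
\ex[\pb(E_j\mid\xi)^2]\le2R\,\varpi(0)+2R\int_{-2R}^{2R}\varpi(s)\,ds .
\end{equation}
Conditional independence given $\xi$, the Cauchy--Schwarz inequality and stationarity give $\varpi(s)\le\varpi(0)$. The average $(S+S')/2$ is a shot noise process with weights $(w+w')/2$, and
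\[
\ex\Big(\frac{w+w'}2\Big)^r=\frac{\Gamma(2+r)}{2^r}=\frac{1+r}{2^r}\,\ex w^r .
\]
By \eqref{eq:Psi}, $I(u)$ is proportional to $K^{-1/(r-1)}$, so the rate function for these weights is $\kappa I$. Chernoff's bound yields
\[
\varpi(s)\le\pb\big((S(0)+S'(0))/2\le-u_*\big)\le e^{-\kappa I(u_*)}\preceq N^{-\kappa}.
\]
We use this for $|s|\le s_0(\theta(u_*))\preceq1$. For larger $|s|$, \eqref{eq:far} gives $\varpi(s)\le Ce^{-2I(u_*)}\preceq N^{-2}$. So \eqref{eq:pairs} is $\preceq R(N^{-\kappa}+RN^{-2})$. Summing in \eqref{eq:ES} gives $\operatorname{Var}U\preceq N^{1-\kappa}+R/N$, and $R/N=\epsilon^2$.
\end{proof}

\section{The integral equation}\label{app:volterra}

The construction of $p$ below adapts the proof of Lemma 1 in \cite{EJZ} to fractional powers.

\begin{lemma}\label{lem:resolvent}
Under Condition \ref{cond:k}, equation \eqref{eq:volterra} has a unique integrable solution. It has the version $p(t)=p_0t^{-a}+\tilde p(t)$, $0<t\le T$, where $\tilde p$ is H\"older continuous of order $1-a$ on $[0,T]$ and $\tilde p(0)=0$. In particular, $p(t)=p_0t^{-a}(1+O(t))$. The density $g_0$ is bounded on $[0,T]$. If Condition \ref{cond:F} also holds, $g_0$ is positive and continuously differentiable near $x$.
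\end{lemma}

\begin{proof}
Let $\phi_m(t)=t^{m-1}/\Gamma(m)$ for $t>0$, so that $\phi_m*\phi_{m'}=\phi_{m+m'}$. Condition \ref{cond:k} says that $k=k_0\Gamma(\beta)(\phi_\beta+\phi_\beta*l)$. The series $\tilde l=\sum_{j\ge1}(-1)^jl^{*j}$ converges uniformly on $[0,T]$, since $|l^{*j}|\le\|l\|_\infty^j\phi_j$. Its sum is bounded and satisfies $\tilde l+l+\tilde l*l=0$. Therefore
\[
p=\frac{\phi_{2-\beta}+\phi_{2-\beta}*\tilde l}{k_0\Gamma(\beta)}
\]
satisfies $p*k=\phi_2$, which is \eqref{eq:volterra}. If $p_1$ is another integrable solution, then $p_1*\phi_2=p_1*k*p=\phi_2*p$, so $p_1=p$ almost everywhere. Translating $\phi_{2-\beta}$ by $t$ changes it by $O(t^{1-a})$ in $L^1$, which gives the claims about $\tilde p$.

The density $g_0$ is bounded on $[0,T]$ because $k$ is. Extended by zero, $k$ is absolutely continuous on $(-\infty,T]$. Its derivative $k_0\Gamma(\beta)(\phi_a+\phi_a*l)$ is integrable, and is continuous away from zero. Using a continuous cutoff, split $dF_0$ into a part with a continuous compactly supported density and a part that vanishes near $x$. The convolution of $k$ with either part is continuously differentiable near $x$. Positivity holds because $k>0$ just to the right of zero and $f_0>0$ near $x$.
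\end{proof}

\end{document}
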